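# Sharp Scaling Laws for Circuits of LLM Classifiers, With and Without Known Difficulty

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification circuit queries noisy LLM classifiers adaptively and then predicts a label. Khalaf et al. (2026) found the exponent at which the error of the best circuit decays with its average cost, assuming that the circuit knows each classifier's accuracy on each prompt. What is the full cost–error frontier, and what remains true without this knowledge? For known accuracies, we determine the frontier to within the cost of **one query**, for every prompt population and every error level. For accuracies that are partly or wholly hidden, we find the exact exponent, also for multiclass and asymmetric classifiers. We then price the missing knowledge. When arbitrarily hard prompts occur but are rare, hiding difficulty multiplies the cost by an explicit factor greater than four. At the critical difficulty tail the factor is exactly four. For heavier tails its worst case grows linearly with the number of classifiers.

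## 1 Introduction

Repeated calls to LLM classifiers can make a prediction more reliable, but some prompts need many more calls than others. Khalaf et al. (2026) quantify this through the information rate $I(z)$, the largest amount of evidence per unit cost available on prompt $z$. Their main scaling law (their Theorem 2) gives the error exponent of the optimal circuit as $1/\mathbb E[1/I(Z)]$. When $\Pr(I\le r)\asymp r^\alpha$ with $\alpha\le1$, this exponent vanishes, and their Corollary 1 gives the slower rate up to unspecified constants.

Two gaps remain. First, an exponent does not determine the cost of any particular error level. Second, the law assumes that each classifier's accuracy on the current prompt is known. A deployed circuit sees only an embedding, so it must discover both how hard the prompt is and which classifier suits it. This leads to our question:

> *What does a given accuracy cost, and how much more does it cost when difficulty is hidden?*

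The table summarizes our answers for $K$ classifiers, balanced labels, fixed query costs and $\Pr(I\le r)\sim\kappa r^\alpha$. The target error is $\varepsilon$, we write $L=\log(1/\varepsilon)$, and $\gamma$ and $J$ are explicit quantities defined below.

| Tail | Cost in Khalaf et al. | Cost obtained here | Factor for hidden difficulty |
|---|---|---|---|
| $\alpha>1$ | $\mathbb E[1/I]L+o(L)$ | $\mathbb E[1/I]L+O(1)$ | $\mathbb E[1/J]/\mathbb E[1/I]>4$ |
| $\alpha=1$ | $\Theta(L^2)$ | $\sim\frac\kappa2L^2$ | $4$ |
| $\alpha<1$ | $\Theta(\varepsilon^{1-1/\alpha})$ | $\sim\frac{\alpha}{1-\alpha}(\kappa\gamma)^{1/\alpha}\varepsilon^{1-1/\alpha}$ | $\Theta\big(1+K\frac{1-\alpha}\alpha\big)$ in the worst case |

**Contributions.**

- **The frontier to within one query.** With known accuracies, a water-filling formula gives the optimal cost up to one query, and this bound is sharp (Theorems 1 and 2).
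- **A scaling law for any embedding.** We find the exact exponent when the circuit sees only part of the prompt (Theorem 3). The law of Khalaf et al. is a special case.
- **The price of hidden difficulty.** We construct a circuit that knows only the query costs (Theorem 4) and prove matching lower bounds for the last column of the table (Theorem 5).

## 2 Problem Formulation

We begin with the model of Khalaf et al. (2026, Section 4.2). A prompt $Z$ has a binary label $Y$, with prior error $m(z)=\min_y\Pr(Y=y\mid Z=z)>0$. There are $K$ classifiers, called *instruments*, and each can be queried any number of times. Instrument $i$ costs $c_i(z)>0$ and returns $Y$ with probability $a_i(z)=(1+\theta_i(z))/2$, where $0\le\theta_i(z)<1$. Answers are independent given $(Z,Y)$. We call this the *symmetric model*.

**Definition 1 (View and frontier).** A *view* is a function $V=\phi(Z)$, with values in a standard Borel space, that determines the costs. A circuit $\pi$ with view $V$ uses $V$, past answers and private randomness to choose queries, stop almost surely, and predict. Its error and expected cost are $\mathsf E(\pi)$ and $\mathsf C(\pi)$, or $\mathsf E_\pi(z)$ and $\mathsf C_\pi(z)$ on a given prompt. The *frontier* is
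$$\mathsf C_V(\varepsilon)=\inf\{\mathsf C(\pi):\ \pi\text{ has view }V,\ \mathsf E(\pi)\le\varepsilon\}.$$

Known difficulty corresponds to $V=Z$. Any minimizer of $\mathsf E+\lambda\mathsf C$ with $\lambda>0$ lies on the frontier, so our results also describe the optimal circuits studied by Khalaf et al.

Let $\mathrm{kl}$ denote binary relative entropy, and set
$$\psi(u)=(1-2u)\log\frac{1-u}{u},\qquad h(\theta)=\mathrm{kl}\Big(\frac{1+\theta}2,\frac12\Big),$$
$$I(z)=\max_i\frac{\psi(a_i(z))}{c_i(z)},\qquad J(z)=\max_i\frac{h(\theta_i(z))}{c_i(z)}.$$
The rate $I$ measures evidence against the opposite label at the same accuracy. The rate $J$ measures evidence against a fair coin. We assume $I>0$, and let $i^\star(z)$ be an instrument attaining it, with cost $c_\star(z)$. The two rates satisfy
$$\frac4I<\frac1J\le\frac4I+2c_\star. \tag{1}$$

## 3 Constructing Classification Circuits

### 3.1 A circuit for known difficulty

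The function
$$\chi(u)=-\psi'(u)=2\log\frac{1-u}u+\frac{1-2u}{u(1-u)}$$
decreases from $\infty$ to $0$ on $(0,1/2]$. For $\lambda>0$, define
$$v_\lambda(z)=\min_{0<u\le m(z)}\Big\{u+\lambda\,\frac{\psi(u)-\psi(m(z))}{I(z)}\Big\}. \tag{2}$$
The minimizer is $u_\lambda(z)=\min\{m(z),\chi^{-1}(I(z)/\lambda)\}$. The **threshold circuit** queries $i^\star(z)$ until its posterior error is at most $u_\lambda(z)$, and then predicts the likelier label.

### 3.2 A circuit for hidden difficulty

The second circuit guesses the information rate from high to low and abandons bad guesses cheaply. Fix $\lambda>0$ and $\delta\in(0,1]$. Choose $\eta=\eta(\delta)\in(0,1]$ so that, for $\theta,\beta\in(0,1]$,
$$h(\theta)\ge(1+\delta)h(\beta)\ \Longrightarrow\ \theta\ge(1+2\eta)\beta. \tag{3}$$
Such an $\eta$ exists because $\theta/h^{-1}(h(\theta)/(1+\delta))$ is continuous, exceeds $1$ on $(0,1]$, and tends to $\sqrt{1+\delta}$ at zero. Put $H=32/\eta^2$ and $\lambda_0=\delta\lambda/32$.

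**Trials.** A trial is specified by an instrument $i$, a label $y$ and a rate $\rho\ge\lambda_0$ with $\rho c_i\le\log2$. Set
$$\beta=h^{-1}(\rho c_i),\qquad n_0=\lceil H/\beta^2\rceil,\qquad N=n_0+\Big\lceil\frac{\log(eK\rho/\lambda_0)}{h(\beta)}\Big\rceil .$$
Query $i$ afresh, scoring $+1$ for the answer $y$ and $-1$ otherwise. At each time $8^jn_0<N$, $j\ge0$, the trial fails if the mean score is below $(1+\eta2^{-j})\beta$. At time $N$ it succeeds if the mean score is at least $\beta$, and fails otherwise.

**Rounds.** The **screening circuit** has one round for each rate $\rho=\lambda_0(1+\delta)^j$. It starts from the least $j\ge0$ with $\rho\min_ic_i\ge\log2$ and descends to $j=0$. In a round, it visits each instrument with $\rho c_i\le\log 2$ and runs the trials for the two labels in random order. It outputs the label of the first successful trial. If no trial in any round succeeds, it tosses a fair coin.

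## 4 Analysis of the Optimal Circuit

We treat known difficulty first, then arbitrary views, and finally compare the two extremes. Proofs are in Appendix B.

### 4.1 The frontier for known difficulty

**Theorem 1 (One-query law for a fixed prompt).** *For every prompt $z$ and every $\lambda>0$, every circuit satisfies $\mathsf E_\pi(z)+\lambda\mathsf C_\pi(z)\ge v_\lambda(z)$. The threshold circuit satisfies*
$$\mathsf E_\pi(z)+\lambda\mathsf C_\pi(z)\le v_\lambda(z)+\lambda c_\star(z).$$

The usual analysis charges for overshooting the threshold, which can take order $1/\theta_{i^\star}$ extra queries. However, overshooting also lowers the error, and the two effects cancel up to one query.

**Theorem 2 (One-query law across prompts).** *Let $0<\varepsilon<\mathbb E[m]$. Choose $\lambda$ with $\mathbb E[u_\lambda]=\varepsilon$, and put*
$$\mathsf W(\varepsilon)=\mathbb E\Big[\frac{\psi(u_\lambda)-\psi(m)}{I}\Big].$$
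*Then*
$$\mathsf W(\varepsilon)\le\mathsf C_Z(\varepsilon)\le\mathsf W(\varepsilon)+\mathbb E[c_\star].$$
*The coefficient of $\mathbb E[c_\star]$ cannot be reduced.*

> **How much is gained by solving the dynamic program?** With known symmetric accuracies and repeatable queries, the gain over the threshold circuit is at most the price of one query per prompt.

**Corollary 1 (Sharp scaling laws).** *Assume $\mathbb E[c_\star]<\infty$ and $m\ge m_0>0$. Write $D=1/I$ and $L=\log(1/\varepsilon)$. As $\varepsilon\downarrow0$:*

*(i) If $\mathbb E[D]<\infty$, then*
$$\mathsf C_Z(\varepsilon)=\mathbb E[D]\,L-\mathbb E\big[D\min\{L,\log_+D\}\big]+O(1).$$
*Hence $\varepsilon\asymp e^{-\mathsf C_Z(\varepsilon)/\mathbb E[D]}$ if and only if $\mathbb E[D\log_+D]<\infty$.*

*(ii) If $\Pr(I\le r)\sim\kappa r$ as $r\downarrow0$, then $\mathsf C_Z(\varepsilon)\sim\kappa L^2/2$.*

*(iii) If $\Pr(I\le r)\sim\kappa r^\alpha$ with $0<\alpha<1$, and $m$ is independent of $I$, then*
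$$\mathsf C_Z(\varepsilon)\sim\frac\alpha{1-\alpha}(\kappa\gamma)^{1/\alpha}\varepsilon^{1-1/\alpha},\qquad\gamma=\mathbb E\int_0^m\chi(u)^\alpha du.$$

### 4.2 Scaling laws for an arbitrary view

In this subsection we allow a finite label set and a finite answer set $\mathcal X$. Let $P=(P_1,\dots,P_K)$ list the instruments' answer distributions. The triple $(V,Y,P)$ may have any joint law. Given this triple, queries to instrument $i$ are independent draws from $P_i$. Instruments may therefore be asymmetric or worse than chance, and difficulty may depend on the label.

Let $\mathcal S_y(V)$ be the closed support of $\Pr(P\in\cdot\,,Y=y\mid V)$, and let $\mathcal S_{-y}=\bigcup_{y'\ne y}\mathcal S_{y'}$. Define the *certification cost* and the *separation* by
$$T=\inf\Big\{\sum_ic_in_i:\ n\in\mathbb R_{>0}^K,\ \ \sum_in_i\mathrm{KL}(P_i\|P_i')\ge1\ \ \forall P'\in\mathcal S_{-Y}(V)\Big\},$$
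$$\Delta=\inf_{P'\in\mathcal S_{-Y}(V)}\ \max_i\frac{\|P_i-P'_i\|_\infty^2}{c_i}.$$

**Theorem 3 (Scaling law for any view).** *Suppose that costs are bounded by $c_{\max}$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\mathsf C_V(\varepsilon)}{\log(1/\varepsilon)}=\mathbb E[T]\in[0,\infty]$$
*in each of the following cases:*

*(a) the symmetric model, with any view;*

*(b) all answer probabilities are bounded below by a positive constant;*

*(c) $\mathbb E[1/\Delta]<\infty$.*

In the symmetric model with $V=Z$, we have $T=1/I$. This recovers the population law of Khalaf et al. without their lower bound on the prior error.

Suppose instead that, given $V$, all accuracies can simultaneously be arbitrarily close to $1/2$. The tuple of fair coins is then the binding alternative, so $T=1/J$. By (1), a positive exponent drops by a factor greater than four, however rare these hard prompts are.

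> **When does an embedding improve the exponent?** Only when it rules out some behavior of the instruments. The exponent depends on the conditional supports, so making hard prompts merely unlikely does not help.

### 4.3 The price of hidden difficulty

We return to the symmetric model. Heavy tails require a guarantee that is uniform over prompts.

**Theorem 4 (Guarantee for the screening circuit).** *There is a constant $A_\delta$, depending only on $\delta$, such that for every prompt and every $\lambda>0$ the screening circuit satisfies*
$$\mathsf E_\pi(z)\le\min\Big\{\frac12,\frac\lambda{J(z)}\Big\},\qquad \mathsf C_\pi(z)\le(1+\delta)^3\,\frac{\log_+(J(z)/\lambda)}{J(z)}+\frac{A_\delta K}{\max\{J(z),\lambda\}}.$$

The search for a good instrument contributes only the last term, which has no logarithmic factor.

Now take $m\equiv1/2$ and costs that do not depend on the prompt. Let $\mathsf C_\varnothing$ be the frontier for the constant view, where circuits know the population but see nothing about the prompt. Define $\mathsf R(\varepsilon)=\mathsf C_\varnothing(\varepsilon)/\mathsf C_Z(\varepsilon)$.

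**Theorem 5 (Price of hidden difficulty).** *Suppose $\Pr(I\le r)\sim\kappa r^\alpha$ as $r\downarrow0$, with $\kappa,\alpha>0$. As $\varepsilon\downarrow0$:*

*(i) If $\alpha>1$, then $\mathsf R(\varepsilon)\to\mathbb E[1/J]/\mathbb E[1/I]\in\big(4,\ 4+2\mathbb E[c_\star]/\mathbb E[1/I]\big]$.*

*(ii) If $\alpha=1$, then $\mathsf R(\varepsilon)\to4$.*

*(iii) If $\alpha<1$, then for an absolute constant $A$,*
$$\limsup\mathsf R(\varepsilon)\le A\Big(1+K\frac{1-\alpha}\alpha\Big).$$
*For every $K$ and $\alpha<1$, some such population has $\liminf\mathsf R(\varepsilon)\ge A^{-1}\big(1+K\frac{1-\alpha}{\alpha}\big)$.*

## 5 Conclusion

With known difficulty, the cost–error frontier is explicit up to one query. With hidden difficulty, the exponent is set by the alternatives that the embedding cannot exclude, and the search for a good instrument affects the leading cost only under heavy tails. Our results are theoretical and assume repeatable, conditionally independent queries. We have not determined the exact constant in Theorem 5(iii), nor a one-query law for asymmetric instruments.

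## A Related Work

**Sequential testing with known accuracies.** The threshold circuit is the test of Wald (1945), which Khalaf et al. also use. The value (2) is the classical Bayes risk for testing the drift of a Brownian motion (Shiryaev, 1978). Writing cost as the increase of $\psi$ is known as well (Morris and Strack, 2019). Our addition is the sharp, uniform one-query comparison with the discrete problem. Vote-margin rules are shown to be optimal for a single known accuracy by Boyarskaya and Ipeirotis (2021), and arXiv:2612.32837 reduces budget allocation over symmetric tasks to mixtures of such rules. Li et al. (2026) treat known asymmetric accuracies on one instance at high confidence.

**Composite hypotheses.** The quantity $T$ is a cost-weighted reciprocal of the max–min information of Chernoff (1959); see Degenne and Serré (2026) for recent instance-wise results. Averaging it over a prior, and choosing a design from a pilot sample, go back to Kiefer and Sacks (1963), who assume separated hypotheses. Bickel and Yahav (1967) and Lai (1988) study unseparated hypotheses for a single experiment. Our evidence level $\log(\rho/\lambda_0)$ is modeled on Lai's boundary. Theorem 3 combines a choice of instruments with arbitrary conditional supports and needs no uniform separation.

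**Unknown task difficulty.** Khetan and Oh (2016) obtain a harmonic-mean law for crowdsourcing up to constant factors. For one LLM and finitely many candidate answer distributions, Huang et al. (2026) compute high-confidence stopping rates, and observe that a nearly tied candidate removes most of the value of prior knowledge. Theorem 5 compares whole populations, including those with infinite mean difficulty.

**Finding an informative source.** Sandoval et al. (2026) match the best source to first order on a fixed instance. Heavy tails also require uniform control of the search cost. The idea of relaxing the threshold over successive checks comes from the biased-coin algorithm of Grossman and Moshkovitz (2015). Our lower bound in $K$ adapts the hidden-arm argument of Auer et al. (2002).

## B Proofs

**Preliminaries.** For $a=(1+\theta)/2$,
$$h(\theta)=\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)},\qquad\psi(a)=\sum_{j\ge1}\frac{2\theta^{2j}}{2j-1},\qquad \mathrm{kl}(\tfrac12,a)=\sum_{j\ge1}\frac{\theta^{2j}}{2j}.$$
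Thus $\theta^2/2\le h(\theta)\le\theta^2\log2$ and $\mathrm{kl}(\frac12,a)\le\psi(a)/2$. For $\theta>0$ we also have $4h(\theta)<\psi(a)\le2\theta^2/(1-\theta^2)$, so $1/h(\theta)\le4/\psi(a)+2$. This proves (1).

Consider two tuples of answer laws $P,P'$. Let $N_i$ count the queries to instrument $i$, and let $p,p'$ be the probabilities of a given output. The chain rule and data processing give the standard inequality (cf. Kaufmann et al., 2016, Lemma 1)
$$\sum_i\mathbb E_P[N_i]\,\mathrm{KL}(P_i\|P'_i)\ge\mathrm{kl}(p,p')\ge p\log(1/p')-\log2. \tag{4}$$

For a positive random variable $X$ with distribution function $F$, Fubini's theorem gives
$$M_X(\lambda):=\mathbb E\frac1{\max\{X,\lambda\}}=\int_\lambda^\infty\frac{F(r)}{r^2}dr,$$
$$\Lambda_X(\lambda):=\mathbb E\frac{\log_+(X/\lambda)}X=\int_\lambda^\infty\frac{F(r)}{r^2}\Big(\log\frac r\lambda-1\Big)dr.$$
If $F(r)\sim\kappa r^\alpha$, it follows that as $\lambda\downarrow0$,
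$$\begin{aligned}\alpha=1:&\quad M_X\sim\kappa\log\tfrac1\lambda,&&\Lambda_X\sim\tfrac\kappa2\log^2\tfrac1\lambda;\\ \alpha<1:&\quad M_X\sim\tfrac{\kappa}{1-\alpha}\lambda^{\alpha-1},&&\Lambda_X\sim\tfrac\alpha{1-\alpha}M_X.\end{aligned} \tag{5}$$

### B.1 Proofs for Known Difficulty

**Proof of Theorem 1.** Fix $z$ and a circuit of finite expected cost. Its number of queries $\tau$ then has finite mean. Let $S_t$ be the posterior log-odds and $U_t=1/(1+e^{|S_t|})$ the posterior error.

Given $Y$ and the past, a query to $i$ changes $(2Y-1)S_t$ by a bounded amount with mean $\psi(a_i)$. Given the history alone, $(2Y-1)S_t$ has mean $S_t\tanh(S_t/2)=\psi(U_t)$. Optional stopping therefore gives
$$\mathbb E[\psi(U_\tau)]-\psi(m)=\sum_i\psi(a_i)\mathbb E[N_i]\le I\,\mathsf C_\pi(z), \tag{6}$$
with equality if only $i^\star$ is queried. Put $\bar u=\mathbb E[U_\tau]$. This is the error of the Bayes prediction, so $\bar u\le m$ and $\bar u\le\mathsf E_\pi(z)$. Since $\psi$ is convex, (6) yields
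$$\mathsf E_\pi(z)+\lambda\mathsf C_\pi(z)\ge\bar u+\lambda\frac{\psi(\bar u)-\psi(m)}I\ge v_\lambda.$$

Now take the threshold circuit and write $u=u_\lambda$. If $u=m$, it stops immediately and attains $v_\lambda$. Otherwise $\chi(u)=I/\lambda$. Put $B=\log\frac{1-u}u$ and $\ell=\log\frac{a_{i^\star}}{1-a_{i^\star}}$. The walk $S_t$ has steps $\pm\ell$ and leaves $(-B,B)$ in finite expected time. At that time $|S_\tau|=B+x$ with $0\le x\le\ell$. By equality in (6),
$$\mathsf E_\pi(z)+\lambda\mathsf C_\pi(z)-v_\lambda=\frac\lambda I\,\mathbb E\big[\psi(U_\tau)-\psi(u)+\chi(u)(U_\tau-u)\big].$$

Let $s=\tanh(x/2)$, $w=\tanh(B/2)$ and $w'=(s+w)/(1+sw)$. Then $1-2u=w$, $1-2U_\tau=w'$ and $\chi(u)=2B+4w/(1-w^2)$. The expression in brackets equals
$$(B+x)w'-Bw-\Big(B+\frac{2w}{1-w^2}\Big)(w'-w)=xs+\frac{w\,[x(1-s^2)-2s]}{1+sw}.$$
The last term is nonpositive because $2s/(1-s^2)=\sinh x\ge x$. Finally, $xs\le\ell\tanh(\ell/2)=\psi(a_{i^\star})=Ic_\star$. ∎

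**Proof of Theorem 2.** The function $\lambda\mapsto\mathbb E[u_\lambda]$ is continuous, with limits $0$ and $\mathbb E[m]$, so the required $\lambda$ exists. Also $\varepsilon+\lambda\mathsf W(\varepsilon)=\mathbb E[v_\lambda]\le1/2$. Averaging the lower bound of Theorem 1 proves $\mathsf C_Z(\varepsilon)\ge\mathsf W(\varepsilon)$.

For the upper bound, assume $\mathbb E[c_\star]<\infty$. Threshold circuits show that $\mathsf C_Z$ is finite on $(0,\infty)$. It is nonincreasing, and it is convex because circuits can be mixed at random. Let $-s\le0$ be a subgradient at $\varepsilon$.

If $s=0$, then $\mathsf C_Z(\varepsilon)\le\mathsf C_Z(1/2)=0$. Otherwise, let $\pi$ be the threshold circuit at price $\lambda'=1/s$. Then
$$\varepsilon+\lambda'\mathsf C_Z(\varepsilon)\le\mathsf E(\pi)+\lambda'\mathsf C(\pi)\le\mathbb E[v_{\lambda'}]+\lambda'\mathbb E[c_\star]\le\varepsilon+\lambda'\mathsf W(\varepsilon)+\lambda'\mathbb E[c_\star].$$
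The last step substitutes $u_\lambda$ into the minimum defining $v_{\lambda'}$.

For sharpness, take $m=1/2$ and one instrument with cost $1$ and accuracy $a$. A circuit with error at most $\varepsilon$ must query with probability at least $1-2\varepsilon$. However, $\mathsf W(\varepsilon)=\psi(\varepsilon)/\psi(a)$ tends to $0$ as $a\uparrow1$. Taking $\varepsilon$ small proves the claim. ∎

**Proof of Corollary 1.** By Theorem 2 it suffices to evaluate $\mathsf W$. Since $u\chi(u)\to1$ at zero and $m\ge m_0$, we have $u_\lambda\asymp\min\{1,\lambda D\}$ uniformly. Also $\psi(u)=\log(1/u)+O(1)$ on $(0,1/2]$. Hence $\psi(u_\lambda)-\psi(m)=\log(I/\lambda)+O(1)$ when $I\ge\lambda$. When $I<\lambda$, we use $D(\psi(u_\lambda)-\psi(m))\le v_\lambda/\lambda\le1/\lambda$. Together these give
$$\varepsilon\asymp\lambda M_I(\lambda),\qquad\mathsf W(\varepsilon)=\Lambda_I(\lambda)+O(M_I(\lambda)).$$

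(i) Here $M_I\to\mathbb E[D]$, so $\lambda\asymp\varepsilon$ and $\mathsf W=\mathbb E[D(L-\log D)_+]+O(1)$. The formula follows because $D|\log D|\le1$ for $D\le1$. The equivalence follows by monotone convergence.

(ii) By (5), $\log(1/\lambda)\sim L$ and $\mathsf W\sim\kappa L^2/2$.

(iii) We have $u_\lambda>u$ exactly when $m>u$ and $I<\lambda\chi(u)$. By independence,
$$\varepsilon=\int_0^{1/2}\Pr(m>u)\Pr(I<\lambda\chi(u))\,du,$$
$$\mathsf W=\int_0^{1/2}\Pr(m>u)\,\chi(u)\,\mathbb E[D;\,I\ge\lambda\chi(u)]\,du.$$
By (5), $\mathbb E[D;I\ge r]=M_I(r)-\Pr(I<r)/r\sim\frac{\alpha\kappa}{1-\alpha}r^{\alpha-1}$. The bounds $\Pr(I<r)=O(r^\alpha)$ and $M_I(r)=O(r^{\alpha-1})$ hold on all of $(0,\infty)$, and $\chi^\alpha$ is integrable. Dominated convergence gives $\varepsilon\sim\kappa\gamma\lambda^\alpha$ and $\mathsf W\sim\frac\alpha{1-\alpha}\kappa\gamma\lambda^{\alpha-1}$. Eliminating $\lambda$ finishes the proof. ∎

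### B.2 Proof of the Scaling Law for an Arbitrary View

We prove the lower bound in full generality and the upper bound under (c). We then reduce (a) and (b) to these two statements.

**Lemma 1 (Lower bound).** $\liminf_{\varepsilon\downarrow0}\mathsf C_V(\varepsilon)/\log(1/\varepsilon)\ge\mathbb E[T]$.

*Proof.* Suppose the lower limit is finite. Choose $L_k\ge k$ and circuits $\pi_k$ with error at most $e^{-L_k}$ such that $\mathsf C(\pi_k)/L_k$ converges to it. Call a value of $(V,Y,P)$ *typical* if the conditional error of $\pi_k$ is at most $L_k^2e^{-L_k}$ for all large $k$. By Markov's inequality and Borel–Cantelli, almost every value is typical.

Fix a typical $(V,Y,P)$ such that almost every $(V,Y',P')$ given $V$ is also typical. Let $n^k$ be the vector of its expected query counts divided by $L_k$. Suppose $\liminf_k c\cdot n^k$ is finite, and pass to a subsequence attaining it along which $n^k\to n$.

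For a typical $(V,Y',P')$ with $Y'\ne Y$, apply (4) to the output $Y$. This gives
$$\sum_in_i^k\,\mathrm{KL}(P_i\|P'_i)\ge1-o(1).$$
Thus $\sum_i(n_i+\zeta)\mathrm{KL}(P_i\|P_i')\ge1$ for every $\zeta>0$. The map $P'_i\mapsto\mathrm{KL}(P_i\|P_i')\in[0,\infty]$ is continuous, so this inequality extends to all of $\mathcal S_{-Y}(V)$. Letting $\zeta\downarrow0$ gives $T\le\liminf_kc\cdot n^k$. Fatou's lemma completes the proof. ∎

**Lemma 2 (Fallback circuit).** *For large $L$ there is a circuit with conditional error at most $A e^{-2L}(1+1/\Delta)$ and conditional cost at most $AL(1+1/\Delta)$, almost surely. Here $A$ depends only on $K$ and $|\mathcal X|$.*

*Proof.* Use the distance $\max_i\|P_i-P_i'\|_\infty/\sqrt{c_i}$. In round $j=0,1,\dots$, take $\lceil2^jL/c_i\rceil$ fresh answers from each instrument and form the empirical laws $\hat P$. If exactly one set $\mathcal S_y(V)$ is within distance $2^{-j/2}$ of $\hat P$, output $y$. For $L\ge c_{\max}$, the round costs at most $2K2^jL$.

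By Hoeffding's inequality, $\hat P$ is within $2^{-j/2}$ of $P$ except with probability $p=2K|\mathcal X|e^{-2L}\le1/4$. Almost surely $P\in\mathcal S_Y(V)$. An accurate round therefore never outputs a wrong label, and it outputs $Y$ if $2^j>4/\Delta$.

The first such $j$ has $2^j\le1+8/\Delta$. Hence the expected sum of $2^j$ over the rounds started is at most $3(1+8/\Delta)$, which bounds the cost. The error is at most $p$ times the expected number of rounds. ∎

**Lemma 3 (Upper bound).** *If $\mathbb E[1/\Delta]<\infty$, then $\limsup_{\varepsilon\downarrow0}\mathsf C_V(\varepsilon)/\log(1/\varepsilon)\le\mathbb E[T]$.*

*Proof.* Pinsker's inequality gives $T\le K/(2\Delta)$, so $T$ is integrable. Below, $\|\cdot\|$ is the maximum norm on tuples of laws.

A *certificate* $(y,n,Q,r)$ consists of a label, a positive rational vector, a rational tuple of laws and a positive rational radius. Its *price* is $c\cdot n$, and it *covers* $P$ if $\|P-Q\|<r$. It is *valid* for $V$ if
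$$\sum_in_i\mathrm{KL}(Q_i'\|P_i')\ge1\quad\text{whenever }\|Q'-Q\|<2r\text{ and }P'\in\mathcal S_{-y}(V).$$
Enumerate the certificates. Let $T_k$ be the least price of a valid certificate covering $P$ among the first $k$, with $T_k=\infty$ if there is none.

We claim that $\lim_kT_k\le T$. Fix $\zeta>0$. For $Q'$ close enough to $P$, we have $Q'_i\ge(1-\zeta)P_i$ coordinatewise, and the entropies of $Q'_i$ and $P_i$ differ by at most $\zeta$. Writing KL as cross-entropy minus entropy gives, for all $P'$ at once,
$$\mathrm{KL}(Q_i'\|P_i')\ge(1-\zeta)\mathrm{KL}(P_i\|P_i')-\zeta(1+\log|\mathcal X|).$$
Take any rational vector that strictly exceeds, in every coordinate, a feasible vector in the definition of $T$. For small $\zeta$, the display shows that it belongs to a valid certificate with label $Y$ covering $P$. This proves the claim.

Fix $k$ and a price cap $b$, and run the following circuit.

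1. Take $\lceil\sqrt L\rceil$ answers from each instrument and form $\hat P$.
2. Among the first $k$ certificates, select the cheapest valid one that covers $\hat P$ and has price at most $b$.
3. Take $\lceil n_iL\rceil$ fresh answers from each instrument $i$. Output $y$ if their empirical laws are at distance less than $2r$ from $Q$.
4. If step 2 or step 3 fails, run the fallback circuit.

*Error.* If $y\ne Y$, then $P\in\mathcal S_{-y}(V)$. Each accepted tuple $Q'$ of empirical laws then has probability at most $\exp(-L\sum_in_i\mathrm{KL}(Q'_i\|P_i))\le e^{-L}$. There are $L^{O(1)}$ such tuples. With Lemma 2, the total error is at most $e^{-L+o(L)}$.

*Cost.* Suppose $T_k\le b$. With probability tending to one, $\hat P$ is covered by a certificate attaining $T_k$, and $\|\hat P-P\|$ is less than half of every radius in the list. The selected certificate then has price at most $T_k$ and satisfies $\|P-Q\|<3r/2$. Step 3 thus succeeds with probability tending to one.

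In all cases, the conditional cost divided by $L$ is at most $b+A(1+1/\Delta)+o(1)$, uniformly. By the reverse Fatou lemma,
$$\limsup_{\varepsilon\downarrow0}\frac{\mathsf C_V(\varepsilon)}{\log(1/\varepsilon)}\le\mathbb E[T_k;T_k\le b]+\mathbb E[b+A(1+1/\Delta);T_k>b].$$
Letting $k\to\infty$ gives the bound $\mathbb E[T]+\mathbb E[b+A(1+1/\Delta);T\ge b]$. The second term vanishes as $b\to\infty$. ∎

**Proof of Theorem 3.** Lemma 1 suffices if $\mathbb E[T]=\infty$, and Lemmas 1 and 3 settle (c). It remains to show that $\mathbb E[T]<\infty$ implies (c) in the other two cases.

In case (a), both labels have positive prior probability on each prompt. The laws obtained from $P$ by flipping the label therefore lie in $\mathcal S_{-Y}(V)$ almost surely, so $T\ge1/I$. Under every alternative, each instrument answers $Y$ with probability at most $1/2$. Hence $\Delta\ge\max_i\theta_i^2/(4c_i)\ge J/4$. By (1), $1/\Delta\le16T+8c_{\max}$.

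In case (b), let $p_0$ be the lower bound. Then $\mathrm{KL}(P_i\|P_i')\le|\mathcal X|\,\|P_i-P_i'\|_\infty^2/p_0$, which gives $1/\Delta\le|\mathcal X|T/p_0$. ∎

### B.3 Proof of the Screening Guarantee

**Lemma 4 (One trial).** *A trial $(i,y,\rho)$ has the following properties.*

1. *Its cost is at most $f(\rho)=(\log(eK\rho/\lambda_0)+3H)/\rho$.*
2. *For every accuracy, $\mathbb E[\text{cost};\ \text{the trial fails}]\le92H/\rho$.*
3. *If $y\ne Y$, it succeeds with probability at most $\lambda_0/(K\rho)$.*
4. *If $y=Y$ and $h(\theta_i)/c_i\ge(1+\delta)\rho$, it succeeds with probability at least $3/4$.*

*Proof.* Since $\rho c_i=h(\beta)\le\beta^2\le1$, we have $c_in_0\le2H/\rho$ and $c_i\le1/\rho$. This gives property 1.

Suppose the trial passes the check at time $8^jn_0$ and fails the next one, which occurs by time $8^{j+1}n_0$. The threshold has dropped by at least $\eta\beta2^{-j-1}$. One of the two sample means must then deviate from the true mean by $\eta\beta2^{-j-2}$, either the first upward or the second downward. By Hoeffding's inequality this has probability at most $2e^{-2^j}$. Property 2 follows from
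$$c_in_0\Big(1+16\sum_{j\ge0}8^je^{-2^j}\Big)\le46\,c_in_0.$$

If $y\neq Y$, the scores have mean at most zero. Chernoff's bound limits the success probability to $e^{-Nh(\beta)}$, which gives property 3.

In property 4, (3) shows that the true mean exceeds every threshold by at least $\eta\beta$. The failure probability is thus at most $e^{-16}+\sum_{j\ge0}e^{-16\cdot8^j}<1/4$. ∎

**Proof of Theorem 4.** Put $\bar J=\max\{J,\lambda_0\}$. Let $\rho_0$ be the largest rate on the grid that is at most $J/(1+\delta)$, or $\lambda_0$ if there is none. Then $\bar J/(1+\delta)^2\le\rho_0\le\bar J$.

Let $\tilde\rho=\rho_0(1+\delta)^{-G}$ be the smaller of $\rho_0$ and the rate of the last round started. Property 4 gives $\Pr(G\ge g)\le4^{-g}$, so $\mathbb E(1+\delta)^G\le1+\delta/(3-\delta)\le1+\delta$. Consequently,
$$\mathbb E\frac1{\tilde\rho}\le\frac{(1+\delta)^3}{\bar J},\qquad\Sigma:=\mathbb E\sum_{\text{rounds started}}\frac1\rho\le\frac{1+\delta}\delta\,\mathbb E\frac1{\tilde\rho}\le\frac{16}{\delta\bar J}.$$

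*Error.* By property 3, a wrong trial succeeds with total probability at most $\lambda_0\Sigma$. The final coin toss requires the round $\rho=\lambda_0$ to start, which also has probability at most $\lambda_0\Sigma$. The error is thus at most $2\lambda_0\Sigma\le\lambda/J$.

Within a pair of trials, let $s_+$ and $s_-$ be the success probabilities for the right and wrong labels. Success is monotone in the scores, so $s_+\ge s_-$. Because of the random order, the pair outputs these labels with probabilities $s_+(1-s_-/2)\ge s_-(1-s_+/2)$. The error is therefore also at most $1/2$.

*Cost.* By property 2, failed trials cost at most $184HK\Sigma$ in expectation. The function $f$ decreases on $[\lambda_0,\infty)$, so the successful trial, if any, costs at most $f(\tilde\rho)$. Moreover,
$$\mathbb E f(\tilde\rho)\le(1+\delta)^3\,\frac{\log(\bar J/\lambda_0)+\log(eK)+3H}{\bar J}.$$
The stated bound follows from $\log(\bar J/\lambda_0)\le\log_+(J/\lambda)+\log(32/\delta)$ and $\bar J\ge\frac\delta{32}\max\{J,\lambda\}$. ∎

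### B.4 Proof of the Price of Hidden Difficulty

Costs are fixed, so (1) gives $\Pr(J\le r)\sim\kappa(4r)^\alpha$. We write $L=\log(1/\varepsilon)$.

**Proof of Theorem 5(i).** The tail assumption places the tuple of fair coins in both supports. Hence $T=1/J$ for the constant view, while $T=1/I$ for $V=Z$. Both are integrable. Theorem 3 and (1) give the result. ∎

**Proof of Theorem 5(ii).** By Corollary 1, it suffices to show that $\mathsf C_\varnothing(\varepsilon)\sim2\kappa L^2$.

For the upper bound, run the screening circuit with $\lambda=\varepsilon/L^2$. By (5), its error is at most $\lambda M_J(\lambda)=o(\varepsilon)$ and its cost is at most $(1+\delta)^3(2\kappa+o(1))L^2$. Let $\delta\downarrow0$.

For the lower bound, let $\pi$ have the constant view and error at most $\varepsilon$. Fix $\zeta\in(0,1)$ and put $\lambda=\varepsilon/(\kappa\zeta^2)$. Choose $r_0\le1/(8\max_ic_i)$ such that $\Pr(J\le r)\ge\kappa r$ for $r\le r_0$.

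Take a prompt $z$ with $\lambda\le J(z)\le r_0$. The set $\{J\le\zeta^2J(z)\}$ has probability at least $\kappa\zeta^2J(z)$. It therefore contains a prompt $z'$ with $\mathsf E_\pi(z')\le\lambda/J(z)$. The biases of $z'$ satisfy $\theta_i'\le1/2$, and so
$$\begin{aligned}\mathrm{kl}(a_i,1-a_i')&=h(\theta_i)+\theta_i\operatorname{artanh}\theta_i'-\tfrac12\log(1-\theta_i'^2)\\&\le h(\theta_i)+2\theta_i\theta_i'+\theta_i'^2\le(1+2\zeta)^2c_iJ(z).\end{aligned}$$
The last step uses $\theta_i^2\le2c_iJ(z)$ and $\theta_i'^2\le2c_i\zeta^2J(z)$.

Apply (4) to $(z,y)$ and $(z',1-y)$ with output $y$, and average over $y$ using the joint convexity of $\mathrm{kl}$. With $J=J(z)$, this gives
$$(1+2\zeta)^2\mathsf C_\pi(z)\ge\frac{(1-\mathsf E_\pi(z))\log(J/\lambda)-\log2}J\ge\frac{\log(J/\lambda)}J-\frac{\mathsf E_\pi(z)}\lambda-\frac1J.$$
Integrate over $\{\lambda\le J\le r_0\}$. The last two terms contribute $O(L)$, and prompts with $J>r_0$ account for only $O(L)$ of $\Lambda_J(\lambda)$. Thus
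$$(1+2\zeta)^2\mathsf C(\pi)\ge\Lambda_J(\lambda)-O(L)=(2\kappa+o(1))L^2.$$
Let $\zeta\downarrow0$. ∎

**Proof of Theorem 5(iii).** Define $\mu$ by $\varepsilon=\kappa\gamma\mu^\alpha$, where $\gamma=\int_0^{1/2}\chi(u)^\alpha du$. Corollary 1 then reads
$$\mathsf C_Z(\varepsilon)\sim\frac\alpha{1-\alpha}\cdot\frac\varepsilon\mu. \tag{7}$$
We need the bounds
$$e^{-\alpha}\int_0^{1/2}u^{-\alpha}du\le\gamma\le\frac{4^\alpha}{2(1-\alpha)}. \tag{8}$$
The right one follows from $\chi(u)\le2/u$. For the left one, use $\chi(u)\ge(1-2u)/u$, and let $U$ have density proportional to $u^{-\alpha}$ on $(0,1/2)$. It is stochastically smaller than a uniform variable on that interval, so $\mathbb E\log(1-2U)\ge-1$. Jensen's inequality gives $\mathbb E(1-2U)^\alpha\ge e^{-\alpha}$.

*Upper bound.* Run the screening circuit with $\delta=1$ and $\lambda=\mu/12$. By dominated convergence and (8), its error is at most
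$$\mathbb E\min\Big\{\frac12,\frac\lambda J\Big\}=\int_0^{1/2}\Pr\Big(J<\frac\lambda u\Big)du\sim\kappa(4\lambda)^\alpha\int_0^{1/2}u^{-\alpha}du\le\Big(\frac e3\Big)^\alpha\varepsilon.$$
For small $\varepsilon$ the left side is below $\varepsilon$, which also gives $M_J(\lambda)\le2\varepsilon/\lambda$. By Theorem 4 and (5), the cost is at most
$$\Big(\frac{8\alpha}{1-\alpha}+A_1K+o(1)\Big)\frac{24\varepsilon}\mu.$$
Dividing by (7) proves the upper bound.

*Lower bound.* Take unit costs, and let $I=r$ have distribution function $r^\alpha$ on $(0,1]$, so that $\kappa=1$. One uniformly chosen instrument has accuracy $a$ with $\psi(a)=r$. The others are fair coins. Since $\mathsf R\ge1$, by (7) it suffices to show that every circuit with the constant view and error at most $\varepsilon$ costs at least $K\varepsilon/(6400\mu)$ for small $\varepsilon$.

Let $\mathbb P_r$ be the joint law, given $r$, of the chosen instrument, the label, the private randomness and the answers. Let $\mathbb P_0$ be the same law with all answers fair. Write $\mathsf E_r$ and $\mathsf C_r$ for the error and cost under $\mathbb P_r$. For $t>0$, put $\sigma=\mathbb E_0[\min\{\tau,t\}]$. After truncation at $\lfloor t\rfloor$ queries, the chain rule and Pinsker's inequality give
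$$\mathrm{KL}(\mathbb P_0\|\mathbb P_r)\le\frac\sigma K\,\mathrm{kl}(\tfrac12,a)\le\frac{\sigma r}{2K},\qquad\mathrm{TV}(\mathbb P_0,\mathbb P_r)\le\frac12\sqrt{\frac{\sigma r}K}. \tag{9}$$
Under $\mathbb P_0$, the label is independent of everything the circuit sees.

*Case $\alpha\ge1/2$.* Take $t=K/(4r)$, so that the total variation in (9) is at most $1/4$. The variable $\mathbf 1\{\tau\le t,\ \text{wrong}\}+\frac12\mathbf 1\{\tau>t\}$ has mean $1/2$ under $\mathbb P_0$. Hence $\mathsf E_r+\frac12\mathbb P_r(\tau>t)\ge1/4$, and
$$\mathsf C_r\ge\frac K{2r}\Big(\frac14-\mathsf E_r\Big).$$
Define $r_1$ by $r_1^\alpha=8\varepsilon(1-\alpha)/\alpha$. By (8), $r_1^\alpha\le32\mu^\alpha$, so $r_1\le1024\mu$. Integrating over $r\ge r_1$ gives
$$\mathsf C(\pi)\ge\frac K8\cdot\frac\alpha{1-\alpha}(r_1^{\alpha-1}-1)-\frac{K\varepsilon}{2r_1}=\Big(\frac12-o(1)\Big)\frac{K\varepsilon}{r_1},$$
which suffices.

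*Case $\alpha<1/2$.* Here $1/(1-\alpha)\le4^\alpha$, so (8) gives $\varepsilon\le\frac12(16\mu)^\alpha$. Take $t=K/(\alpha\mu)$, and suppose that $\sigma\le K/(400\mu)$. Then $\mathbb P_0(\tau>t)\le\alpha/400$. Applying (9) to the event $\{\tau\le t,\ \text{wrong}\}$ gives
$$\mathsf E_r\ge\frac12\Big(1-\frac\alpha{400}-\sqrt{\frac r{400\mu}}\Big).$$
Integrating over $r\le400\mu$ yields
$$\mathsf E(\pi)\ge\frac{(400\mu)^\alpha}2\Big(\frac1{1+2\alpha}-\frac\alpha{400}\Big)\ge\frac{(400e^{-3}\mu)^\alpha}2>\varepsilon.$$
This contradiction shows that $\sigma>K/(400\mu)$.

It remains to transfer this cost from $\mathbb P_0$ to the population. Put $g=\min\{\tau,t\}/t\in[0,1]$. The Donsker–Varadhan inequality states that $\mathbb E_0[g]\le\mathrm{KL}(\mathbb P_0\|\mathbb P_r)+\log\mathbb E_r[e^g]$. Using (9) and $e^g\le1+2g$, we obtain for $r\le\alpha\mu=K/t$ that
$$\frac\sigma t\le\frac\sigma{2t}+\frac{2\mathsf C_r}t.$$
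Thus $\mathsf C_r\ge\sigma/4$ on a set of probability $(\alpha\mu)^\alpha\ge\mu^\alpha/2\ge\varepsilon/4$. It follows that $\mathsf C(\pi)\ge K\varepsilon/(6400\mu)$. ∎
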